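# Dimension of the set of M-quantiles in general Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spatial M-quantiles minimize an objective function that may be non-convex even though the underlying loss function is convex. They need not be unique, and we ask how large the set of M-quantiles of a given order and direction can be. For every convex loss function in the usual class and every probability measure satisfying the usual moment condition, on a Hilbert space of any dimension, we show that this set is compact and has Hausdorff dimension at most two. In spaces of dimension at least three, the largest dimension over all losses and measures jumps from one to two when the order exceeds a universal constant $\alpha_*\in[0.97,0.975)$. Above this order, every non-empty compact subset of the plane is isometric to the set of M-quantiles of a smooth density on $\mathbb R^3$, for a suitable piecewise linear loss. Sample M-quantiles from this density almost surely accumulate at every point of the set. For Huber and power losses, the dimension is at most one at all orders, yet multivariate Huber M-quantiles of any order above $2/3$ can form a Cantor set.

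**Keywords and phrases:** Functional data, Hausdorff dimension, Huber loss, M-quantiles, multivariate quantiles, non-uniqueness.

## 1. Introduction

Let $H$ be a real Hilbert space, with unit sphere $\mathcal S_H$, and let $\rho$ be a convex loss function. The M-quantiles of order $\alpha\in[0,1)$ in direction $u\in\mathcal S_H$ of a probability measure $P$ are the minimizers of

$$
M(\mu)=\int_H\{L(z-\mu)-L(z)\}\,dP(z),\qquad L(z)=\rho(\|z\|)\Big(1+\alpha\frac{\langle u,z\rangle}{\|z\|}\Big),\tag{1.1}
$$

with $L(0)=0$. The choices $\rho(r)=r$ and $\rho(r)=r^2$ give the spatial quantiles of [3] and the geometric expectiles of [7]. M-quantiles go back to [2]. Konen and Paindaveine studied (1.1) for general losses in $\mathbb R^d$ in [11], and proved in [12] that minimizers exist in any Hilbert space.

The set $Q=Q^\rho_{\alpha,u}(P)$ of minimizers is well understood when $M$ is convex. Spatial medians, for instance, form a point or a segment ([9]). However, Theorem 3.1 in [11] shows that convexity at all orders requires $r\mapsto r^2/\rho(r)$ to be concave. This excludes the power losses $r^p$ with $p>2$. It also excludes the Huber losses, equal to $r^2/2$ for $r\le c$ and to $c(r-c/2)$ for $r>c$, for which convexity fails at every positive order. For this reason, it is pointed out in [12] that $Q$ may be non-convex, and two breakdown points are introduced there, one for the best element of $Q$ and one for the worst.

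This raises a question that, to our knowledge, has not been considered: *how large can $Q$ be?* Beyond the convex case, the uniqueness results of [11] concern spherically symmetric measures. The general theory of sets of minimizers ([1], [4], [14]) deals with their estimation rather than their size. Nor is there an obvious reason to expect a dimension-free answer, since Fréchet means on spheres can fill a hypersurface (see, e.g., [8]).

Our answer has two parts.

(a) The set $Q$ is compact and has Hausdorff dimension at most two, whatever the loss, the measure and the dimension of $H$. Its dimension is at most one if $\alpha$ does not exceed a critical order $\alpha_*\in[0.97,0.975)$. The same holds at all orders for Huber and power losses.

(b) When $\dim H\ge3$, neither the bound two nor the critical order can be improved. For a suitable loss and measure, $Q$ is isometric to any prescribed non-empty compact subset of the line if $\alpha>0$, and of the plane if $\alpha>\alpha_*$. In $\mathbb R^3$, this happens for smooth densities.

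Section 2 fixes the framework and establishes compactness. Section 3 studies the curvature of $L$ and defines $\alpha_*$. Sections 4 and 5 prove (a) and (b), respectively. Section 6 describes the sample M-quantiles in the examples of Section 5, and Section 7 collects final comments. Two appendices contain the numerical bounds on $\alpha_*$ and the construction for Huber losses.

## 2. The set of M-quantiles

We adopt the assumptions of [12]. The class $\mathcal C$ consists of the convex functions $\rho:[0,\infty)\to[0,\infty)$ that vanish exactly at zero and are twice continuously differentiable on $(0,\infty)$, except on a set without accumulation point in $[0,\infty)$. We write $\psi_-$ and $\psi_+$ for the one-sided derivatives of $\rho$. The class $\mathcal P_H^\rho$ consists of the Borel probability measures $P$ such that, for each $\mu\in H$,

$$
\int_H\psi_-(\|z-\mu\|+\delta_\mu)\,dP(z)<\infty\quad\text{for some }\delta_\mu>0.\tag{2.1}
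$$

For $\rho\in\mathcal C$ and $P\in\mathcal P_H^\rho$, Proposition 2.1, Theorem 2.1 and Lemma A.3 in [12] state the following. The function $M$ is finite and continuous, diverges as $\|\mu\|\to\infty$, and attains its minimum. Moreover, along any weakly convergent sequence $(\mu_k)$, the integrands in (1.1) are bounded below by a fixed integrable function.

Let $\varphi(r)=\rho(r)/r$, with $\varphi(0)=\psi_+(0)$. This function is non-decreasing, satisfies $0<\varphi\le\psi_-$ on $(0,\infty)$, and

$$
L(z)=\varphi(\|z\|)\big(\|z\|+\alpha\langle u,z\rangle\big).\tag{2.2}
$$

For fixed $\langle u,z\rangle$, the right-hand side is strictly increasing in $\|z\|$. In particular, any closed subspace that contains $u$ and carries $P$ also contains $Q$. Examples built in $\mathbb R^2$ or $\mathbb R^3$ are therefore valid in all larger spaces.

**Proposition 2.1.** *Let $\rho\in\mathcal C$ and $P\in\mathcal P_H^\rho$. Then, (i) $Q^\rho_{\alpha,u}(P)$ is compact for all $\alpha\in[0,1)$ and $u\in\mathcal S_H$; (ii) if $H=\mathbb R^d$, it is a singleton for Lebesgue-almost every $\alpha u$ in the open unit ball.*

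*Proof.* (i) Since $Q$ is bounded, any sequence in $Q$ has a subsequence $(\mu_k)$ that converges weakly to some $\mu$ and satisfies $\|\mu_k-\mu\|\to\eta$ for some $\eta\ge0$. Then $\|z-\mu_k\|^2\to\|z-\mu\|^2+\eta^2$. By (2.2), $\lim_kL(z-\mu_k)\ge L(z-\mu)$ for all $z$, with strict inequality if $\eta>0$. Fatou's lemma gives $\min M\ge M(\mu)$, again strictly if $\eta>0$. Hence $\eta=0$ and $\mu\in Q$.

(ii) We use the standard envelope argument. With $v=\alpha u$, the objective function is $M_0(\mu)+\langle v,\Gamma(\mu)\rangle$, where $M_0$ corresponds to $\alpha=0$ and

$$
\Gamma(\mu)=\int\{\varphi(\|z-\mu\|)(z-\mu)-\varphi(\|z\|)z\}\,dP(z).
$$

Its minimal value is a finite concave function of $v$, and $\Gamma(\mu)$ is a supergradient at $v$ for every $\mu\in Q$. The map $z\mapsto\varphi(\|z\|)z$ is strictly monotone because $\rho$ is strictly increasing, so that $\Gamma$ is one-to-one. Thus $Q$ is a singleton wherever the concave function is differentiable. □

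Non-uniqueness is thus exceptional as the order and direction vary. From now on, these are fixed.

## 3. Curvature of the objective function

For $\beta\in[0,1]$ and $e\in\mathcal S_H$, write

$$
t=\langle u,e\rangle,\qquad\lambda=1+\beta t,\qquad\nu=1+3\beta t,
$$

and let $A_\beta(e)$ be the self-adjoint operator with quadratic form

$$
q_\beta(e;h)=\lambda\|h\|^2-\nu\langle e,h\rangle^2+2\beta\langle e,h\rangle\langle u,h\rangle.\tag{3.1}
$$

This family does not involve $\rho$, but it controls the curvature of $L$ for every loss.

**Lemma 3.1.** *Let $z=re$, with $r>0$ and $e\in\mathcal S_H$. Fix $\psi\in[\psi_-(r),\psi_+(r)]$, and put*

$$
\beta=\alpha\Big(1-\frac{\varphi(r)}{\psi}\Big),\qquad G=\psi(1+\alpha t)e+\alpha\varphi(r)(u-te).
$$

*Let $D(h)=L(z+h)-L(z)-\langle G,h\rangle$. Then, (i) for an absolute constant $C$ and all $h\in H$,*

$$
D(h)\ge\frac{\psi}{2r}\Big\{q_\beta(e;h)-C\|h\|^2\min\Big(1,\frac{\|h\|}r\Big)\Big\}.
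$$

*(ii) If $r\mapsto\rho(\sqrt r)$ is convex, then*

$$
D(h)\ge\frac{\psi}{2r}\big\{(1-\alpha)\|h\|^2-2\alpha\|h\|\,|\langle u,h\rangle|\big\}.
$$

*Proof.* Let $r'=\|z+h\|$, $s=r'-r$, and $t'=\langle u,z+h\rangle/r'$, with $t'=0$ if $r'=0$. Then $|s|\le\|h\|$ and

$$
s-\langle e,h\rangle=\frac{\|h\|^2-s^2}{2r},\qquad t'-t=\frac{\langle u,h\rangle-t's}{r}.\tag{3.2}
$$

Put $\mathcal R=\rho(r')-\rho(r)-\psi s\ge0$. Since $G=\psi\lambda e+\alpha\varphi(r)u$, substituting $\langle u,h\rangle=r(t'-t)+t's$ gives

$$
D(h)=(1+\alpha t')\mathcal R+\psi\{\lambda(s-\langle e,h\rangle)+\beta s(t'-t)\}.
$$

By (3.2), this is the exact identity

$$
D(h)=(1+\alpha t')\mathcal R+\frac\psi{2r}\big\{\lambda(\|h\|^2-s^2)+2\beta s(\langle u,h\rangle-t's)\big\}.\tag{3.3}
$$

Replacing $s$ by $\langle e,h\rangle$ and $t'$ by $t$ turns the last bracket into $q_\beta(e;h)$. Both expressions are $O(\|h\|^2)$, and (3.2) shows that they differ by $O(\|h\|^3/r)$. This proves (i).

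Under the assumption in (ii), $\rho(r')-\rho(r)\ge\psi(r'^2-r^2)/(2r)$, that is, $\mathcal R\ge\psi s^2/(2r)$. In (3.3), the coefficients of $\|h\|^2-s^2$ and $s^2$ are then at least $\psi/(2r)$ times $1+\beta t$ and $1+(\alpha-2\beta)t'$. Both quantities are at least $1-\alpha$, which gives (ii). □

If $\rho$ is affine near $r$, then $\mathcal R=0$ for small $h$, so that

$$
\nabla L(z)=G,\qquad\nabla^2L(z)=\frac\psi rA_\beta(e).\tag{3.4}
$$

The infinitesimal version of (3.3) is the Hessian computation that underlies the convexity results of [11]. Here we do not ask whether averages of the $A_\beta(e)$ are non-negative, but how many negative eigenvalues they can have.

**Definition 3.1.** *Take $H=\mathbb R^3$. Let $\mathcal I$ be the set of those $\beta\in[0,1]$ for which some convex combination of the matrices $A_\beta(e)$, $e\in\mathcal S_H$, has two negative eigenvalues. The critical order is $\alpha_*=\inf\mathcal I$.*

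By rotation invariance, $\alpha_*$ does not depend on $u$. The following bounds are proved in Appendix A.

**Proposition 3.1.** $0.97\le\alpha_*<0.975$.

We will control the number of negative eigenvalues through traces over planes, in the spirit of $p$-plurisubharmonicity ([5]). A plane always means a two-dimensional linear subspace. Letting

$$
N=\nu(1-t^2)-\lambda=2\beta t-\nu t^2,
$$

direct expansion yields

$$
\lambda-3N=1-5\beta t+3\nu t^2=\beta(1+t)(1-3t)^2+(1-\beta)(1+3t^2)\ge0.\tag{3.5}
$$

**Lemma 3.2.** *Let $V\subset H$ be a plane. (i) If $V\perp u$ or $V=H$, then the trace of $q_\beta(e;\cdot)$ over $V$ is positive for all $\beta\in[0,1)$ and $e\in\mathcal S_H$. (ii) For any $V$, there exist an orthonormal basis $v_1,v_2$ of $V$ and $b_1,b_2>0$ such that*

$$
b_1q_\beta(e;v_1)+b_2q_\beta(e;v_2)>0\quad\text{for all }\beta\in[0,\alpha_*)\text{ and }e\in\mathcal S_H.\tag{3.6}
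$$

*Proof.* Let $\pi_V$ be the orthogonal projection onto $V$.

(i) If $V=H$, the trace is $2\lambda-\nu+2\beta t=\lambda>0$. If $V\perp u$, it is $2\lambda-\nu\|\pi_Ve\|^2$, with $\|\pi_Ve\|^2\le1-t^2$. This is at least $2\lambda$ if $\nu\le0$. If $\nu>0$, it is at least $\lambda-N$, hence at least $2\lambda/3$ by (3.5).

(ii) By (i), we may assume that $\dim H\ge3$. Let $H_3$ be a three-dimensional subspace containing $V$ and $u$. The set $\mathcal I$ is open in $[0,1]$ and $\alpha_*>0$, so $\alpha_*\notin\mathcal I$. The convex hull of the restrictions to $V$ of the forms $q_{\alpha_*}(e;\cdot)$, $e\in\mathcal S_{H_3}$, therefore misses the open cone of negative definite forms. By separation, there is a non-zero positive semi-definite operator on $V$, with eigenpairs $(b_1,v_1)$ and $(b_2,v_2)$, such that

$$
b_1q_{\alpha_*}(e;v_1)+b_2q_{\alpha_*}(e;v_2)\ge0\tag{3.7}
$$

for all $e\in\mathcal S_{H_3}$.

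Let $n$ be a unit normal to $V$ in $H_3$. For $e\in\mathcal S_H$, the left-hand side of (3.7) depends only on $\pi_Ve$ and $\langle e,n\rangle$, and it is affine in the latter. It is non-negative at the two extreme values $\langle e,n\rangle=\pm(1-\|\pi_Ve\|^2)^{1/2}$. Hence (3.7) holds on all of $\mathcal S_H$.

Next, $e\mapsto q_{\alpha_*}(e;v)$ takes negative values for every unit vector $v$. Indeed, if $v=\pm u$, it equals $(1+3\alpha_*t)(1-t^2)$, which is negative at $t=-1/2$. Otherwise, it vanishes at $e=v$, where its gradient along the sphere is $-2\alpha_*(u-\langle u,v\rangle v)\ne0$. Thus (3.7) forces $b_1,b_2>0$.

Finally, the left-hand side of (3.6) is affine in $\beta$. It is non-negative at $\beta=\alpha_*$ and at least $\min(b_1,b_2)$ at $\beta=0$. The result follows. □

## 4. Upper bound

We write $\operatorname{hdim}$ for Hausdorff dimension. Our first main result is the following.

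**Theorem 4.1.** *Let $\rho\in\mathcal C$ and $P\in\mathcal P_H^\rho$. Fix $\alpha\in[0,1)$ and $u\in\mathcal S_H$. Then, (i) $\operatorname{hdim}Q\le2$. (ii) Moreover, $\operatorname{hdim}Q\le1$ under any of the following conditions:*

*(a) $\alpha\{1-\varphi(r)/\psi_+(r)\}<\alpha_*$ for all $r>0$;*

*(b) $\dim H\le2$;*

*(c) $r\mapsto\rho(\sqrt r)$ is convex.*

*With $k=2$ in (i) and $k=1$ in (ii), $Q$ is the union of a set of dimension at most one and of countably many bi-Lipschitz copies of subsets of $\mathbb R^k$. The first set may be omitted if $\psi_+(r)/r$ is bounded near zero.*

Since $P$ may have atoms and $\rho$ may have kinks, $M$ need not be differentiable at its minimizers. The next lemma replaces the first-order condition. For fixed $\mu$ and $z\ne\mu$, write $z-\mu=r_ze_z$, with $r_z>0$ and $e_z\in\mathcal S_H$. Given $\psi_z\in[\psi_-(r_z),\psi_+(r_z)]$, let $\beta_z$, $G_z$ and $D_z$ be the quantities associated with $z-\mu$ in Lemma 3.1.

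**Lemma 4.1.** *For any $\mu\in Q$, there is a measurable choice of $\psi_z$ such that*

$$
M(\mu-h)-M(\mu)\ge\int_{z\ne\mu}D_z(h)\,dP(z)\quad\text{for all }h\in H.
$$

*Proof.* Let $\mathcal G$ be the set of vectors

$$
\int_{z\ne\mu}G_z\,dP(z)+P(\{\mu\})\psi_+(0)(b+\alpha u),
$$

where $\|b\|\le1$ and $\psi_z=\psi_-(r_z)+\theta(z)\{\psi_+(r_z)-\psi_-(r_z)\}$ for a measurable $\theta:H\to[0,1]$. The integrals exist in the weak sense, by (2.1) and the bound $\|G_z\|\le3\psi_+(r_z)$. The admissible $\theta$ form a weak-$*$ compact convex subset of $L^\infty(P)$, and $G_z$ is affine in $\psi_z$. Hence $\mathcal G$ is convex and weakly compact.

The one-sided derivative of $L$ in direction $h$ is $\max_{\psi_z}\langle G_z,h\rangle$ at $z-\mu\ne0$. At zero, it is $\psi_+(0)(\|h\|+\alpha\langle u,h\rangle)$. Also, (3.2) gives

$$
|L(z-\mu+h)-L(z-\mu)|\le4\psi_-(r_z+\|h\|)\|h\|.
$$

By dominated convergence, $\max_{g\in\mathcal G}\langle g,h\rangle$ is the right-derivative of $s\mapsto M(\mu-sh)$ at zero. This derivative is non-negative for every $h$, so that $0\in\mathcal G$.

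Choose $\theta$ and $b$ giving the zero vector. Then

$$
M(\mu-h)-M(\mu)=\int_{z\ne\mu}D_z(h)\,dP(z)+P(\{\mu\})\{L(h)-\psi_+(0)\langle b+\alpha u,h\rangle\},
$$

and the last bracket is non-negative by (2.2). □

*Proof of Theorem 4.1.* If $P$ is a Dirac measure, then $Q$ is a singleton, so we exclude this case. Under (c), Lemmas 3.1(ii) and 4.1 give

$$
(1-\alpha)\|\mu-\mu'\|\le2\alpha|\langle u,\mu-\mu'\rangle|\quad\text{for all }\mu,\mu'\in Q.
$$

Thus $\mu\mapsto\langle u,\mu\rangle$ is bi-Lipschitz on $Q$, which settles this case. For the other cases, call $\mu\in Q$ *regular* if

$$
\int_{z\ne\mu}\frac{\psi_+(r_z)}{r_z}\,dP(z)<\infty.
$$

By (2.1), all points of $Q$ are regular when $\psi_+(r)/r$ is bounded near zero.

We first show that the non-regular points form a set of dimension at most one. At such a point, $\int_{0<r_z\le1}r_z^{-1}\,dP(z)=\infty$. Fix $s>1$. A dyadic decomposition of this integral shows that the ball with center $\mu$ and radius $r$ has mass at least $r^s$ for some arbitrarily small values of $r$. By the $5r$-covering theorem (Theorem 1.2 in [6]), we can select disjoint balls of this type, with uniformly small radii $r_i$, whose five-fold enlargements cover all non-regular points. Since $\sum_ir_i^s\le1$, these points have finite $s$-dimensional Hausdorff measure. As $s>1$ is arbitrary, the claim follows.

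Now let $\mu$ be regular, and take $\psi_z$ from Lemma 4.1. The measure $d\Pi(z)=(\psi_z/r_z)\,dP(z)$ on $H\setminus\{\mu\}$ is finite and non-zero. Define, in the weak sense,

$$
A=\int A_{\beta_z}(e_z)\,d\Pi(z).
$$

Lemmas 3.1(i) and 4.1, together with dominated convergence, yield

$$
M(\mu-h)-M(\mu)\ge\tfrac12\langle Ah,h\rangle-o(\|h\|^2)\quad\text{as }\|h\|\to0.\tag{4.1}
$$

Let $\Lambda=\int(1+\beta_z\langle u,e_z\rangle)\,d\Pi(z)>0$. By (3.1),

$$
\|(A-\Lambda I)h\|\le\int\{5|\langle e_z,h\rangle|+|\langle u,h\rangle|\}\,d\Pi(z).
$$

The right-hand side tends to zero along weakly null sequences, so $A-\Lambda I$ is compact. Consequently, the eigenvectors of $A$ with non-positive eigenvalues span a finite-dimensional space $V_\mu$, and $A$ is bounded below by a positive constant on $V_\mu^\perp$.

We claim that $\dim V_\mu\le k$. If $\dim V_\mu\ge3$, then $V_\mu$ contains a plane orthogonal to $u$. The trace of $A$ over this plane is non-positive, which contradicts Lemma 3.2(i) after integration with respect to $\Pi$. Under (b), the same lemma excludes $\dim V_\mu=2$. Under (a), we have $\beta_z<\alpha_*$ for all $z$, so Lemma 3.2(ii) shows that $V_\mu$ contains no plane. This proves the claim.

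If $\mu-h\in Q$, the left-hand side of (4.1) vanishes. For such $h$ of small norm, $\|h\|$ is thus bounded by a constant times $\|\pi_{V_\mu}h\|$. Hence there are an integer $m$ and vectors $v_1,\ldots,v_k$ such that

$$
\|\mu'-\mu\|\le m\sum_{j=1}^k|\langle v_j,\mu'-\mu\rangle|\quad\text{for all }\mu'\in Q\text{ with }\|\mu'-\mu\|\le1/m.\tag{4.2}
$$

We conclude as in the classical cone criterion for rectifiability (Chapter 15 in [13]). Since $Q$ is compact, its closed linear span is separable. Projecting the $v_j$ onto this span and doubling $m$, we may take them in a fixed countable dense subset of it. For each of the countably many choices of $(m,v_1,\ldots,v_k)$, split the set of points $\mu\in Q$ satisfying (4.2) into finitely many pieces of diameter at most $1/m$. On each piece, $\mu\mapsto(\langle v_j,\mu\rangle)_{j\le k}$ is bi-Lipschitz. These pieces cover all regular points, which completes the proof. □

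**Corollary 4.1.** *In the setting of Theorem 4.1, $\operatorname{hdim}Q\le1$ for every loss if $\alpha\le\alpha_*$. The same bound holds at every order if $r\psi_+(r)\le33\rho(r)$ for all $r>0$, in particular for Huber losses, and if $\rho(r)=r^p$ with $p\ge1$.*

*Proof.* Condition (a) holds in the first two cases, since $\varphi>0$ and $32/33<0.97$. Huber losses satisfy $r\psi_+(r)\le2\rho(r)$. Power losses are covered by (a) if $p\le2$ and by (c) if $p\ge2$. □

For Huber losses, all points are regular, so $Q$ is covered by countably many Lipschitz curves.

## 5. Lower bound

Negative curvature at one point does not by itself produce a large set of minimizers. The objective function has to be exactly constant on the prescribed set, and larger everywhere else. We achieve this with the losses

$$
\rho_\varepsilon(r)=\varepsilon r+(r-1)_+,\qquad\varepsilon>0,
$$

which belong to $\mathcal C$. Below, $B_R$ is the closed ball with center zero and radius $R$.

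**Theorem 5.1.** *Let $H=\mathbb R^3$ and $u\in\mathcal S_H$. Assume either that $k=1$ and $\alpha\in(0,1)$, or that $k=2$ and $\alpha\in(\alpha_*,1)$. Then, there exist $\varepsilon,\delta>0$ with the following property: every non-empty compact subset $E$ of the ball $B_\delta$ of $\mathbb R^k$ is isometric to $Q^{\rho_\varepsilon}_{\alpha,u}(P)$ for some $P$ with an infinitely differentiable, compactly supported density.*

For the loss $\rho_\varepsilon$, we have $L=\varepsilon S+K$, where

$$
S(z)=\|z\|+\alpha\langle u,z\rangle,\qquad K(z)=(\|z\|-1)_+\Big(1+\alpha\frac{\langle u,z\rangle}{\|z\|}\Big).
$$

Both kernels are non-negative. Let $\mathcal F$ be the space of smooth compactly supported functions on $\mathbb R^3$, and let $\mathcal F_+$ be its non-negative cone. For a continuous kernel $J$ and $f\in\mathcal F$, define the smooth function $J[f](x)=\int J(z-x)f(z)\,dz$. The M-quantiles of the density $f/\int f$ are the minimizers of $L[f]$.

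The kernel $K$ will supply negative curvature, and $S$ will allow exact local corrections. Indeed, $\Delta^2\|x\|$ is $-8\pi$ times the Dirac mass at zero in $\mathbb R^3$. With $\mathsf D=-\Delta^2/(8\pi)$, it follows that

$$
S[\mathsf Dg]=g\quad\text{for all }g\in\mathcal F.\tag{5.1}
$$

The same fundamental solution is used in [10] to recover a measure from its spatial distribution function.

**Lemma 5.1.** *Under the assumptions of Theorem 5.1, (i) every vector of $\mathbb R^3$ is of the form $\nabla K[f](0)$ with $f\in\mathcal F_+$; (ii) there exists $f_0\in\mathcal F_+$ such that $\nabla K[f_0](0)=0$ and the smallest eigenvalue of $\nabla^2K[f_0](0)$ is $-1$, with multiplicity exactly $k$.*

*Proof.* The pairs $(\nabla K[f](0),\nabla^2K[f](0))$, $f\in\mathcal F_+$, form a convex cone $\mathcal J$. Concentrate $f$ near $re$, with $r>1$. The computation leading to (3.4) shows that the closure of $\mathcal J$ contains

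$$
\Big(-\Big(1+\frac{\alpha t}r\Big)e-\alpha\Big(1-\frac1r\Big)u,\ \frac1rA_{\alpha/r}(e)\Big).
$$

Letting $r\to\infty$, it also contains $(-e-\alpha u,0)$ for every unit vector $e$. As $\alpha<1$, these pairs positively span $\mathbb R^3\times\{0\}$. The closure of $\mathcal J$ is therefore $\mathbb R^3\times\mathcal B$, where $\mathcal B$ is a closed convex cone of symmetric matrices containing all $A_\beta(e)$ with $0\le\beta\le\alpha$.

Since $A_0(e)=I-ee^\top$, the cone $\mathcal B$ contains $\operatorname{tr}(Y)I-Y$ for every positive definite $Y$. These matrices form the open set $\mathcal T$ of symmetric matrices whose eigenvalues satisfy the strict triangle inequalities. A convex set in finite dimension contains the interior of its closure. Hence

$$
\mathcal J\supset\mathbb R^3\times(\mathcal B+\mathcal T),
$$

which proves (i).

For (ii), let first $k=1$. If $e\perp u$, then $A_\alpha(e)$ has one negative and two positive eigenvalues. Add a small positive multiple of $I\in\mathcal T$ and rescale.

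Now let $k=2$. Since $\alpha>\alpha_*$, some matrix in $\mathcal B$ has two negative eigenvalues and positive trace; note that $\operatorname{tr}A_\beta(e)=2\lambda$ in $\mathbb R^3$. In a suitable basis, it is $\operatorname{diag}(-a_1,-a_2,a_3)$ with $a_1\ge a_2>0$ and $a_3>0$. With $\eta=a_2/2$, add $\operatorname{diag}(a_1-\eta,a_2-\eta,a_1-\eta)\in\mathcal T$ and divide by $\eta$. □

*Proof of Theorem 5.1.* By Lemma 5.1(ii), there are orthonormal coordinates $x=(x',x'')\in\mathbb R^k\times\mathbb R^{3-k}$ and a positive definite quadratic form $\omega$ such that

$$
K[f_0](x)-K[f_0](0)+\tfrac12\|x\|^2=\omega(x'')+O(\|x\|^3).\tag{5.2}
$$

We first make the objective function exactly flat in $x'$ near the origin. We then rule out distant minimizers, and finally select the set $E$.

*Local flattening.* Take a radial $b\in\mathcal F_+$ that is supported in $\{1/2\le\|z\|\le3\}$, is positive on $\{1\le\|z\|\le2\}$, and satisfies $\int b(z)/(3\|z\|)\,dz=1/2$. Let $m=\int b$ and $b_\ell(z)=\ell^{-2}b(z/\ell)$. The mean of $\|z-x\|$ over a sphere $\{\|z\|=r\}$ with $r\ge\|x\|$ is $r+\|x\|^2/(3r)$. Therefore,

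$$
S[b_\ell](x)=S[b_\ell](0)+\tfrac12\|x\|^2-\alpha m\ell\langle u,x\rangle\quad\text{on }B_{\ell/2}.\tag{5.3}
$$

By Lemma 5.1(i), choose $f_1\in\mathcal F_+$ with $\nabla K[f_1](0)=\alpha mu$. Put $T(x)=\omega(x'')-\gamma x_3^4$, where $x_3$ is the last coordinate of $x''$, and let

$$
R_\ell(x)=K[f_0+\ell f_1](x)-K[f_0+\ell f_1](0)+\tfrac12\|x\|^2-\alpha m\ell\langle u,x\rangle-T(x).
$$

By (5.2), $R_\ell=R+\ell\tilde R$, where $R$ and $\tilde R$ are smooth and independent of $\ell$, with $R=O(\|x\|^3)$ and $\tilde R=O(\|x\|^2)$. Fix $\gamma$ so large that $\Delta^2R(0)>0$.

Let $\chi\in\mathcal F$ take values in $[0,1]$, equal one on $B_1$, and be supported in $B_2$. With $\chi_\ell(x)=\chi(x/\ell)$, define

$$
g=b_\ell-\mathsf D(\chi_\ell R_\ell)=b_\ell+\frac{1}{8\pi}\Delta^2(\chi_\ell R_\ell).
$$

For small $\ell$, the last term is positive on $B_\ell$. On $B_{2\ell}$, the derivatives of $R_\ell$ of order $j\le4$ are $O(\ell^{3-j})$, so this term is $O(\ell^{-1})$. On the other hand, $b_\ell$ is bounded below by a positive multiple of $\ell^{-2}$ on $\{\ell\le\|x\|\le2\ell\}$. We can thus fix $\ell<1/4$ such that $g$ belongs to $\mathcal F_+$, is positive on $B_{2\ell}$, and is supported in $B_{3\ell}$. We also take $\ell$ so small that $T(x)\ge\omega(x'')/2$ on $B_{\ell/2}$.

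Let $\delta=\ell/4$ and $F=K[f_0+\ell f_1]+S[g]\ge0$. By (5.1) and (5.3),

$$
F=F(0)+T\quad\text{on }B_{2\delta}.\tag{5.4}
$$

*Exclusion of distant minimizers.* Take $w\in\mathcal F_+$ that is positive exactly on $\{\|z\|<1-\delta\}$. Then $K[w]$ vanishes on $B_\delta$, is positive outside $B_\delta$, and diverges at infinity. Fix $a>0$ such that

$$
aK[w]\ge F(0)+1\quad\text{outside }B_{2\delta},\tag{5.5}
$$

and put $f_2=f_0+\ell f_1+aw$. Since $g$ is positive on $B_{2\ell}$, we can fix $\varepsilon>0$ such that $g-\varepsilon\mathsf D(\chi_\ell S[f_2])$ is still positive there. Neither $\varepsilon$ nor $\delta$ depends on $E$.

*Selection of $E$.* Every closed subset of $\mathbb R^k$ is the zero set of a smooth non-negative function. Let $\phi$ be such a function for $E$, regarded as a function of $x$ through $x'$. For small $\eta>0$,

$$
g_E=g-\varepsilon\mathsf D(\chi_\ell S[f_2])+\eta\mathsf D(\chi_\ell\phi)
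$$

belongs to $\mathcal F_+$ and is positive on $B_{2\ell}$. Let $f=f_2+\varepsilon^{-1}g_E$. By (5.1),

$$
L[f]=F+aK[w]+\eta\chi_\ell\phi+\varepsilon(1-\chi_\ell)S[f_2]+\varepsilon^{-1}K[g_E].
$$

All five terms are non-negative, so (5.5) gives $L[f]\ge F(0)+1$ outside $B_{2\delta}$. On $B_{2\delta}$, the last two terms vanish, because $\chi_\ell=1$ there and $3\ell+2\delta<1$. By (5.4),

$$
L[f](x)=F(0)+T(x)+aK[w](x)+\eta\phi(x')\quad\text{on }B_{2\delta}.
$$

This is at least $F(0)$, with equality exactly when $x''=0$ and $x'\in E$. The set of minimizers of $L[f]$ is thus $E\times\{0\}$. □

Combining both bounds determines the largest possible dimension at every positive order.

**Corollary 5.1.** *Let $\dim H\ge3$, $u\in\mathcal S_H$ and $\alpha\in(0,1)$. Then,*

$$
\max_{\rho\in\mathcal C,\ P\in\mathcal P_H^\rho}\operatorname{hdim}Q^\rho_{\alpha,u}(P)=
\begin{cases}1&\text{if }\alpha\le\alpha_*,\\2&\text{if }\alpha>\alpha_*.\end{cases}
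$$

*Denoting this maximum by $k$, every non-empty compact subset of $\mathbb R^k$ is isometric to $Q^\rho_{\alpha,u}(P)$ for some piecewise linear $\rho\in\mathcal C$ and some compactly supported $P$.*

*Proof.* The upper bounds are given by Theorem 4.1 and Corollary 4.1. For the converse, apply Theorem 5.1 in a three-dimensional subspace containing $u$. The size restriction on $E$ is removed by dilating $P$ by a factor $s$ and replacing $\rho_\varepsilon(r)$ with $\rho_\varepsilon(r/s)$. □

These losses are asymptotically linear. By Corollary 6.1 in [12], the corresponding M-quantiles have the same asymptotic breakdown point as spatial quantiles. Arbitrary subsets of a short segment also occur for the most common robust loss, as we prove in Appendix B.

**Theorem 5.2.** *Let $\dim H\ge2$, $u\in\mathcal S_H$ and $\alpha\in(2/3,1)$, and let $\rho$ be a Huber loss. Then, there exists $\delta>0$ such that, for every non-empty compact $E\subset[-\delta,\delta]$, some compactly supported $P$ satisfies $Q^\rho_{\alpha,u}(P)=\{su:s\in E\}$.*

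At these orders, sets of Huber M-quantiles therefore take every dimension in $[0,1]$, and no other.

## 6. Sample M-quantiles

One might hope that sampling noise selects a single element of $Q$ in the limit. In the examples of Theorem 5.1, the opposite happens.

**Theorem 6.1.** *Let $\rho_\varepsilon$ and $P$ be as constructed in the proof of Theorem 5.1, and let $Z_1,Z_2,\ldots$ be independent with distribution $P$. Almost surely, for any choice of M-quantiles $\hat\mu_n$ of $Z_1,\ldots,Z_n$, the set of accumulation points of $(\hat\mu_n)$ is $Q$.*

*Proof.* Let $p$ be the density of $P$, and let $M_n(\mu)=n^{-1}\sum_iL(Z_i-\mu)$. By coercivity, a fixed closed ball $B$ contains $B_{2\delta}$ and all M-quantiles of all samples from the support of $p$. On this support, the functions $L(\cdot-\mu)$, $\mu\in B$, are uniformly bounded and uniformly Lipschitz in $\mu$.

Standard bracketing bounds (Example 19.7, Theorem 19.4 and Corollary 19.35 in [15]) then give two facts. First, $M_n\to L[p]$ uniformly on $B$ almost surely, so that all accumulation points lie in $Q$. Second, there is $C>0$ such that

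$$
\mathrm E\sup_B|M_n-L[\tilde p]|\le C/\sqrt n\tag{6.1}
$$

when sampling from any density $\tilde p$ with support contained in that of $p$.

Let $U\subset B_{2\delta}$ be an open ball containing a point $\mu_0\in Q$. Take $\zeta\in\mathcal F$ supported in $U$, with $\zeta(\mu_0)=-1$, and put

$$
p_n=p+\frac{8C}{\varepsilon\sqrt n}\,\mathsf D\zeta.
$$

Since $p$ is positive on $B_{2\delta}$, this is a density for large $n$, and $\int p_n^2/p=1+O(1/n)$. By (5.1), $L[p_n]=L[p]+8C\zeta/\sqrt n$ on $B_{2\delta}$. On the rest of $B$, $L[p_n]-L[p]$ tends to zero uniformly, whereas $L[p]-\min L[p]$ is bounded away from zero. For large $n$, therefore,

$$
\inf_{B\setminus U}L[p_n]\ge L[p_n](\mu_0)+8C/\sqrt n.
$$

Let $\Omega_n$ be the event $\{\inf_{B\setminus U}M_n>M_n(\mu_0)\}$, on which every sample M-quantile lies in $U$. By (6.1) and Markov's inequality, $\Omega_n$ has probability at least $3/4$ when sampling from $p_n$. The Cauchy–Schwarz inequality gives

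$$
\frac9{16}\le P^{\otimes n}(\Omega_n)\Big(\int\frac{p_n^2}p\Big)^n,
$$

so that $\liminf_nP^{\otimes n}(\Omega_n)>0$. The event that infinitely many $\Omega_n$ occur thus has positive probability. It is invariant under finite permutations of the observations, hence has probability one by the Hewitt–Savage law. Applying this to all such balls $U$ with rational centers and radii concludes the proof. □

## 7. Final comments

Although the M-quantile objective function is not convex, its lack of convexity is confined to at most two directions at each regular minimizer, whatever the dimension of the data. Lemma 3.2 is not restricted to minimizers: wherever $M$ can be differentiated twice under the integral sign, the same argument shows that its Hessian has at most two non-positive eigenvalues, and at most one if $\alpha\le\alpha_*$. The invertibility of the Hessian, which standard asymptotic normality arguments require, can thus fail in at most two directions.

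Some questions remain open. We have only located $\alpha_*$ within an interval of length $0.005$. Corollary 5.1 maximizes over all losses, and we have not determined the largest dimension for each individual loss and order. Finally, our two-dimensional examples use absolutely continuous measures. The upper bounds apply to empirical measures, but we do not know whether a finite sample can have a two-dimensional set of M-quantiles.

## Appendix A: Bounds on the critical order

*Proof of Proposition 3.1.* We start with the lower bound. Any plane $V\subset\mathbb R^3$ has an orthonormal basis $v_1,v_2$ with $v_2\perp u$. Complete $u,v_2$ to an orthonormal basis $u,v_2,n$, and write $v_1=\kappa u+\sigma n$, with $\kappa^2+\sigma^2=1$. It suffices to show that

$$
\Phi=q_\beta(e;v_1)+(3+\kappa^2)q_\beta(e;v_2)\ge0
$$

for all unit vectors $e$ and all $\beta\le0.97$, since no convex combination can then be negative definite on $V$. As $\Phi$ is affine in $\beta$ and non-negative at $\beta=0$, we take $\beta=0.97$.

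With $s=\langle e,n\rangle$, (3.1) gives

$$
q_\beta(e;v_2)=-N+\nu s^2,\qquad q_\beta(e;v_1)=\lambda+\kappa^2N+2\kappa\sigma s(\beta-\nu t)-\nu\sigma^2s^2.
$$

Hence

$$
\Phi=(\lambda-3N)+2\kappa\sigma s(\beta-\nu t)+2(1+\kappa^2)\nu s^2.\tag{A.1}
$$

We consider three cases.

If $t\ge0$, then $\nu\ge1$, and the last two terms in (A.1) add up to at least $-(\beta-\nu t)^2/8$. Moreover,

$$
\beta-\nu t=\frac{2\beta-1}3+(1-3t)\Big\{\frac13+\beta\Big(\frac13+t\Big)\Big\},
$$

so that $|\beta-\nu t|\le(1+5|1-3t|)/3$. By (3.5),

$$
\Phi\ge0.03+0.97(1-3t)^2-\frac{1+25(1-3t)^2}{36}>0.
$$

If $t<0\le\nu$, then $\nu\le1$, and the last two terms in (A.1) add up to at least $-(1+|t|)$. Since (3.5) gives $\lambda-3N\ge1+5\beta|t|$, we again have $\Phi>0$.

If $\nu<0$, then $q_\beta(e;v_2)\ge\lambda$, so that $\Phi\ge4\lambda+\langle Yv_1,v_1\rangle$, with

$$
Y=\lambda uu^\top-\nu ee^\top+\beta(eu^\top+ue^\top).
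$$

This matrix has rank at most two and trace $\lambda-\nu+2\beta t=0$. Its eigenvalues are $0$ and $\pm\tau$, where $\tau^2=(\beta^2+\lambda\nu)(1-t^2)\le\beta^2(1-t^2)$. Therefore,

$$
\Phi\ge4+\beta\big(4t-\sqrt{1-t^2}\big)\ge4-\beta\sqrt{17}>0,
$$

because $17\times0.97^2=15.9953$. This proves that $\alpha_*\ge0.97$.

For the upper bound, take $\beta=39/40$, $u=(1,0,0)$, $e_\pm=(1,\pm\sqrt8,0)/3$ and $e_0=(-40,0,9)/41$. Consider

$$
X=\tfrac12\{A_\beta(e_+)+A_\beta(e_-)\}+8.7\,A_\beta(e_0).
$$

For $h_1=(0,1,0)$ and $h_2=(5,0,3)$, (3.1) gives

$$
q_\beta(e_\pm;h_1)=-\tfrac{31}{72},\quad q_\beta(e_0;h_1)=\tfrac2{41},\quad q_\beta(e_\pm;h_2)<55.82,\quad q_\beta(e_0;h_2)<-6.47.
$$

Thus $\langle Xh_1,h_1\rangle<0$ and $\langle Xh_2,h_2\rangle<0$. Since $X$ commutes with the reflection of the second coordinate, $\langle Xh_1,h_2\rangle=0$. Hence $X$ has two negative eigenvalues, and $0.975\in\mathcal I$. As $\mathcal I$ is open in $[0,1]$, we obtain $\alpha_*<0.975$. □

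## Appendix B: Arbitrary compact sets of Huber M-quantiles

*Proof of Theorem 5.2.* By scaling and the remark following (2.2), we may take $c=1$, $H=\mathbb R^2$ and $u=(1,0)$. Write $\mu=(x,y)$.

Since $\alpha>2/3$, we can choose $r>1$ and $t\in(-1,0)$ with $1+3\alpha t/(2r)<0$. Let $z_\pm=r(t,\pm\sqrt{1-t^2})$ and $F_1(\mu)=L(z_+-\mu)+L(z_--\mu)$. The function $F_1$ is smooth near zero and even in $y$. By (3.4), with $\beta=\alpha/(2r)$,

$$
\partial_x^2F_1(0)=\frac2r(1+3\beta t)(1-t^2)<0.
$$

Put $\xi_0(x)=-\partial_x^2F_1(x,0)$. Fix $\delta\in(0,1/4)$ so small that, with $I=[-\delta,\delta]$, the function $F_1$ is smooth near $\Sigma=I\times\{0\}$ and $\int_I|\xi_0'|<\xi_0(-\delta)$. Let $\phi\ge0$ be a smooth function on $\mathbb R$ with zero set $E$. For small $\eta>0$, the function $\xi=\xi_0+\eta\phi''$ still satisfies $\int_I|\xi'|<\xi(-\delta)$.

For $a\in I$, let $J_a^\pm(\mu)=L((a\pm1,0)-\mu)/(1\pm\alpha)$. For $|x|\le1/2$,

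$$
J_a^+(x,0)=\tfrac12-(x-a)+\tfrac12(x-a)_+^2,\qquad J_a^-(x,0)=\tfrac12+(x-a)+\tfrac12(a-x)_+^2.\tag{B.1}
$$

Let $(\xi')_\pm\ge0$ be the positive and negative parts of $\xi'$, and put $w_0=\xi(-\delta)-\int_I(\xi')_->0$. For $w_1,w_2\ge0$, define

$$
F=F_1+\int_I\{(\xi'(a))_+J_a^++(\xi'(a))_-J_a^-\}\,da+w_0J_\delta^-+w_1J_\delta^++w_2J_{-\delta}^-.
$$

By (B.1), $\partial_x^2F(x,0)=-\xi_0(x)+\xi(x)=\eta\phi''(x)$ in the interior of $I$. On $\Sigma$, the functions $J_\delta^+$ and $J_{-\delta}^-$ are affine, with slopes $-1$ and $1$. We can therefore choose $w_1,w_2$ such that $F(x,0)=c_0+\eta\phi(x)$ on $I$, for some constant $c_0$. Since $F$ is even in $y$ and has a Lipschitz gradient near $\Sigma$, there is a constant $C$ such that

$$
F(\mu)\ge c_0+\eta\phi(x)-C\operatorname{dist}(\mu,\Sigma)^2\quad\text{near }\Sigma.\tag{B.2}
$$

Now let $J=J_\delta^++J_{-\delta}^-$. The function $J(\cdot,0)$ is convex, and it equals $J(0)+\tfrac12(|x|-\delta)_+^2$ for $|x|\le1/2$. By (2.2), $J(x,y)-J(x,0)$ is positive for $y\ne0$, and is at least a positive multiple of $y^2$ near $\Sigma$. Thus $J-J(0)$ vanishes on $\Sigma$, is positive elsewhere, diverges at infinity, and dominates a positive multiple of $\operatorname{dist}(\cdot,\Sigma)^2$ near $\Sigma$.

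Together with (B.2) and $F\ge0$, this shows that the set of minimizers of $F+wJ$ is $E\times\{0\}$ for large $w$. By construction, $F+wJ$ is the integral of $L(z-\cdot)$ with respect to a finite, compactly supported positive measure. Normalizing this measure gives $P$. □
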